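# Gradients Can Explode in the Ordered Phase: A Worst-Case Trade-off for Wide Layer-Normalized Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory follows inputs that are fixed before the weights are drawn. We study all inputs at once, in Gaussian fully-connected networks with layer normalization whose input dimension is a fraction $\alpha\le1$ of the width. The width tends to infinity at fixed depth $L$, and no constant depends on $L$. We assume uniformly nonlinear activations with bounded Lipschitz derivatives, bias variances bounded below, and ordered or critical initialization.

We prove that either the whole input sphere is mapped into a cone of angle $O(L^{-1/2})$, or the Lipschitz constant is exponential in $L$. For small $\alpha$ the first alternative holds, and the Lipschitz constant has its mean field growth rate. For $\alpha=1$ the second can hold even in the ordered phase, where mean field theory predicts vanishing gradients. We prove this for sufficiently small biases and a class of non-monotone activations that includes suitably shifted and scaled sine, GELU and SiLU.

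## 1 Introduction

Initializations of deep networks are usually sorted into three phases. In the chaotic phase nearby inputs separate and gradients explode. In the ordered phase inputs merge and gradients vanish. Critical initializations lie between the two.

The paper *Gradient Explosion and Representation Shrinkage in Infinite Networks*, cited below as GERS, showed that criticality is no escape. If gradients stay bounded in a deep nonlinear network, then its hidden representations crowd into a narrow cone.

That conclusion is phrased for every possible input, and GERS tests it by searching for the least aligned pair with gradient descent. The correlation map used in its proof, however, describes a pair chosen before the weights. The distinction matters when the input dimension is comparable to the width. An input chosen after the weights can then make the preactivations far from Gaussian, and the correlation map no longer applies.

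This leaves two questions. Does the trade-off hold for the worst inputs? If so, does the usual phase diagram tell us which side of it a network is on? For smooth activations and positive bias variances, we show that the answers are yes and no.

### 1.1 Related work

**Mean field theory:** The phase diagram is due to Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) found the rate at which a fixed pair aligns at criticality. GERS allows the activation to change between layers, as we do.

**Bounds for all inputs:** Buchanan et al. (2021) and Bartlett et al. (2021) show that deep ReLU networks are nearly constant over their input domain, when the width exceeds a polynomial in depth and dimension. Dirksen et al. (2025) determine the Lipschitz constant of bias-free ReLU networks of width $N\gtrsim N_0L^6\log L$, where $N_0$ is the input dimension. Dick et al. (2026) bound derivatives of sufficiently wide tanh networks. For $N\gtrsim N_0$, Geuchen et al. (2023) give an upper bound exponential in depth. In our results the ratio $N_0/N$ does not shrink with depth.

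**Atypical orbits:** In the recurrent networks of Wainrib & Touboul (2013), the expected number of equilibria becomes exponential exactly at the onset of chaos. In our setting, typical and atypical behaviour can have different thresholds. Our covering argument resembles the relation between escape rate and expansion in transient chaos (Kantz & Grassberger, 1985).

**Methods:** Stojnic (2024) applies the comparison inequality of Gordon (1985), including an exponential-moment form, to injectivity of multilayer ReLU networks. We combine such a form with a weighted version of the Wills functional (Vitale, 1996; Mourtada, 2023). Our existence proof borrows three ideas: conditioning on an iterative algorithm (Bolthausen, 2014), a conditional second moment (Ding & Sun, 2019), and amplification by concentration (Frieze, 1990).

### 1.2 Contribution

Under the assumptions of section 2.2, we prove three results.

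- An exponential trade-off between gradient explosion and representation shrinkage that holds for the worst inputs.
- Shrinkage of the whole input space, including at criticality, when $N_0/N$ is below a constant independent of depth.
- The existence of ordered and critical networks with $N_0=N$ and small biases whose image does not shrink and whose largest gradients explode.

To our knowledge, the last is the first proof that the mean field phase diagram can give the wrong sign for the worst-case growth rate of gradients in layer-normalized networks.

## 2 Set-up

### 2.1 Notation

For $v\in\mathbb R^n$, we write $|v|$ for the Euclidean norm and $\|v\|=|v|/\sqrt n$ for the root-mean-squared norm. The Gaussian norm of a function is $\|\phi\|_{\mathcal N}^2=\mathbb E\,\phi(Z)^2$, where $Z$ is standard normal. Its normalized Hermite coefficients are $\hat\phi_k$, and its linearization is $\overline\phi(x)=\hat\phi_0+\hat\phi_1x$.

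"With high probability" (whp) means with probability tending to 1 as $N\to\infty$, all other parameters being fixed.

### 2.2 Set-up

All hidden layers have width $N_l=N$. The input dimension is $N_0=\lceil\alpha N\rceil$ with $0<\alpha\le1$, and inputs $z^{(0)}=x$ satisfy $\|x\|=1$. As in GERS,
$$y^{(l)}=\frac{W^{(l)}\phi_l(z^{(l-1)})}{\sqrt{N_{l-1}}}+\beta_lb^{(l)},\qquad z^{(l)}=\frac{y^{(l)}}{\|y^{(l)}\|}.\tag{2.1}$$
The entries of $W^{(l)}$ and $b^{(l)}$ are independent standard normals, and $\phi_1$ is linear. The weight variance has been absorbed into $\phi_l$.

Multiplying $\phi_l$ and $\beta_l$ by the same positive number does not change the network. Unless stated otherwise, we therefore take $\|\phi_l\|_{\mathcal N}^2+\beta_l^2=1$. Define
$$P_l(\rho)=\beta_l^2+\sum_{k\ge0}\hat\phi_{l,k}^2\rho^k,\qquad \chi_l=P_l'(1)=\|\phi_l'\|_{\mathcal N}^2,\qquad \nu_l=\|\phi_l-\overline\phi_l\|_{\mathcal N}^2 .$$
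The correlation of a fixed pair evolves by $P_l$. Layer $l$ is ordered if $\chi_l<1$ and critical if $\chi_l=1$.

We call the network **regular**, with constant $B$, if for every $l$:

- $|\phi_l'|\le B$ and $\phi_l'$ is $B$-Lipschitz;
- $\beta_l\ge1/B$ and $1/B\le\chi_l\le1$;
- $\nu_l\ge1/B$, unless $l=1$.

Unless stated otherwise, positive constants $c,C$ depend only on $B$. They may change between lines.

**Observation 1.** *For $\rho\in[-1,1]$,*
$$1-P_l(\rho)\le\chi_l(1-\rho)-\nu_l(1-\rho)^2.\tag{2.2}$$

Indeed, $k(1-\rho)-(1-\rho^k)=(1-\rho)\sum_{j<k}(1-\rho^j)\ge(1-\rho)^2$ for $k\ge2$.

We study the diameter of the representation and the Lipschitz constant,
$$d_l=\max_{x,x'}\|z^{(l)}(x)-z^{(l)}(x')\|,\qquad J_l=\sup_{x\ne x'}\frac{\|z^{(l)}(x)-z^{(l)}(x')\|}{\|x-x'\|}.$$
Both are evaluated after the weights are drawn. The maximal correlation of GERS is $\rho_{\max}=1-\frac12\min_{l\le L}d_l^2$. The largest operator norm of the Jacobian along the input sphere lies between $\frac2\pi J_l$ and $J_l$.

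## 3 Main result

**Theorem 1.** *There are $r,c,C>0$, depending only on $B$, such that for every regular network, every $\alpha\in(0,1]$ and every $L$, the following hold whp.*

*(i) The diameter and the Lipschitz constant satisfy*
$$d_L\le\frac C{\sqrt L}+Ce^{-cL/\alpha}J_L.\tag{3.1}$$

*(ii) If $d_m\le r$ at some layer $m\geq1$, then for $1\le n\le L-m$,*
$$d_{m+n}\le\frac C{\sqrt n},\qquad J_{m+n}\le J_m\,e^{Cn^{7/8}}\prod_{l=m+1}^{m+n}\sqrt{\chi_l}.$$

A regular network therefore has two modes of behaviour.

1. **Explosion.** If $d_L>r$ at a large depth $L$, then $J_L$ is exponentially large. One surviving pair of inputs is enough to force this.
2. **Shrinkage.** Once the diameter falls to $r$, it goes on to zero. From that layer on, even the largest gradient grows no faster than mean field theory predicts, up to a subexponential factor.

Low-dimensional inputs always lead to shrinkage.

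**Theorem 2.** *There is $\alpha_0=\alpha_0(B)>0$ such that for every regular network with $\alpha\le\alpha_0$ and every $L$, whp*
$$d_L\le\frac C{\sqrt L},\qquad \frac12\prod_{l=1}^L\sqrt{\chi_l}\ \le\ J_L\ \le\ e^{CL^{7/8}}\prod_{l=1}^L\sqrt{\chi_l}.$$

One might expect the restriction on $\alpha$ to be an artefact, since every layer contracts or preserves distances on average. The next theorem shows that it is necessary.

We say that $\phi$ **folds** if there are $u_0,p_0\in(0,1)$ and $q_0>0$ such that:

- every $u\in[-u_0,u_0]$ equals $\phi(p)$ for some $|p|\le p_0$;
- every $u\in[-u_0,0)$ also equals $\phi(q)$ for some $4\le|q|\le q_0/|u|$.

Thus $\phi$ changes sign inside $(-1,1)$, and takes its small negative values a second time further out.

**Theorem 3.** *Let $\phi$ fold and have a bounded Lipschitz derivative. There is $\beta_0=\beta_0(u_0,p_0,q_0)>0$ with the following property. In equation 2.1, before any rescaling, take $N_0=N$, $\phi_1(x)=x$, $\phi_l=\phi$ for $l\ge2$, and $\beta_l=\beta\in(0,\beta_0]$. Then for every $L$, whp*
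$$d_l\ge\tfrac15\qquad\text{for all }1\le l\le L.$$
*Suppose also that the network is ordered or critical, that is, $\chi=\|\phi'\|_{\mathcal N}^2/(\|\phi\|_{\mathcal N}^2+\beta^2)\le1$. Then there are $c,C>0$, depending on $\phi$ and $\beta$, such that for every $L\ge C$, whp*
$$J_L\ge e^{cL}.$$

For $\chi<1$, theorems 2 and 3 apply to the same hidden layers. Raising the input dimension from $\alpha_0N$ to $N$ changes the largest gradient from exponentially small to exponentially large.

Complete proofs are in appendix A.

*Sketch of proof.* For theorem 1 we show that a ball of fixed radius around a typical trajectory is a trap: all its points approach that trajectory. At criticality the linear part of a layer gives no contraction, so we cannot afford a fixed loss per layer. We measure sets by a functional for which magnifying a set by $1+\eta$ while passing it through a layer costs only $O(\eta^2)$. Undoing the magnification gains a term linear in $\eta$.

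A fixed input avoids the trap for $L/2$ layers with probability at most $e^{-cNL}$. Hence every point of a net of mesh about $e^{-cL/\alpha}$ is trapped, which gives inequality 3.1.

For theorem 3 we build a trajectory backwards from the last layer. Its activations are small, and normalization restores their scale. Folding gives each activation vector exponentially many preimages. We show that one of them can be reached from another activation vector of the same kind. $\square$

**Remark 1.** *The positive bias matters in theorem 3. Without it, square layers can preserve the sphere simply by being bijections, while the normalization becomes singular as $N\to\infty$. With it, each layer has a Lipschitz constant bounded independently of $N$ (lemma 1). The explosion is therefore an effect of depth.*

## 4 Examples

### 4.1 Applications of theorem 2

The critical erf network of GERS is regular. Theorem 2 gives $1-\rho_{\max}\le C/L$ for $N_0\le\alpha_0N$, over all inputs. The bound in GERS is of order $L^{-1/2}$ and is derived from fixed pairs.

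The order $1/L$ is optimal, because a fixed pair already aligns at that rate (Hayou et al., 2019). The same conclusion holds for critical tanh networks.

### 4.2 Applications of theorem 3

**Sine.** The activation $\sin(z/2+1/4)$ folds and has $\chi<0.82$. Changing the phase gives exactly critical examples.

**GELU and SiLU.** Let $F$ be the normal or logistic distribution function, and put
$$\phi(z)=(z+h)\,F\big(\gamma(z+h)\big),\qquad 0<h<1.$$
Up to a constant factor, this is GELU or SiLU applied after a layer normalization with gain $\gamma$ and offset $\gamma h$. It folds for every $\gamma>0$, and it is ordered once $\gamma$ is large. Taking $h$ small and then $\gamma$ large gives ordered examples as close to ReLU as we like in the uniform norm.

Appendix B verifies these claims. In each example, theorem 3 requires a sufficiently small bias.

## 5 Discussion

### 5.1 Theoretical and practical implications

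For regular networks, the trade-off proposed in GERS survives the passage to worst-case inputs and is exponential. What fails is the rule for deciding which alternative occurs. The networks compared after theorem 3 have the same correlation maps $P_l$ and behave in opposite ways. No criterion based only on these maps can separate them.

The exceptional inputs are very rare. Equation A.2, proposition 1 and Markov's inequality show that whp all but an $e^{-cNL}$ fraction of the inputs end within $C/\sqrt L$ of one point. Measuring correlations on randomly sampled inputs will therefore miss them.

### 5.2 Remedying strategies and limitations

By theorem 2, a constant expansion from the input to the hidden layers removes the explosion from a regular network. The expansion factor need not grow with depth.

We do not locate the transition between $\alpha_0$ and 1, or prove that it is sharp. Our $\beta_0$ is very small, and we give no efficient algorithm for finding the exceptional inputs. All results concern initialization and send the width to infinity first. They exclude activations with kinks.

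## A Proof details

We use three classical facts. In them, $G$ is a standard Gaussian matrix, $g,h$ are standard Gaussian vectors and $\gamma$ is a standard normal, all independent. For a set $U$, put $w(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$ and $\operatorname{rad}U=\max_{u\in U}|u|$.

**(G1)** (Gordon, 1985; see also Thrampoulidis et al., 2015.) Let $u_i,v_j,\psi_{ij}$ depend continuously on indices from compact sets. Then
$$\min_i\max_j\big[\langle v_j,Gu_i\rangle+\gamma|u_i||v_j|+\psi_{ij}\big]$$
stochastically dominates
$$\min_i\max_j\big[|u_i|\langle g,v_j\rangle+|v_j|\langle h,u_i\rangle+\psi_{ij}\big].$$
If the $\gamma$ term is deleted, the lower tail of the first variable is at most twice that of the second.

**(G2)** (Chevet's inequality; Gordon, 1985.) For compact symmetric sets $U,V$,
$$\mathbb E\max_{u\in U,v\in V}\langle u,Gv\rangle\le w(U)\operatorname{rad}V+w(V)\operatorname{rad}U.$$

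**(G3)** (Gaussian concentration and the Maurey–Pisier rotation argument; Pisier, 1986.) If $F$ is 1-Lipschitz, then $F(g)-\mathbb EF(g)$ is sub-Gaussian with variance proxy 1. Moreover, $F(g\cos\vartheta+h\sin\vartheta)-F(g)$ is sub-Gaussian with variance proxy $\vartheta^2$.

### A.1 Proof of theorems 1 and 2

Let $a^{(l)}(x)$ be the Euclidean unit vector proportional to $\big(\phi_{l+1}(z^{(l)}(x))/\sqrt{N_l},\ \beta_{l+1}\big)$, and let $G^{(l)}=[W^{(l)},b^{(l)}]$. Then $z^{(l)}$ is the normalization of $G^{(l)}a^{(l-1)}$. Also $a^{(l)}=\Phi(G^{(l)}a^{(l-1)})$, where, with $\phi=\phi_{l+1}$ and $\beta=\beta_{l+1}$,
$$\Phi(v)=\lambda_2\Big(\frac{\phi(\lambda_1v)}{\sqrt N},\beta\Big),\qquad\lambda_1=\frac1{\|v\|},\qquad\lambda_2=\big(\|\phi(\lambda_1v)\|^2+\beta^2\big)^{-1/2}.\tag{A.1}$$
Fix a reference input $x_*$. A star will mark quantities evaluated at $x_*$.

**Lemma 1.** *Whp, for all $l\le L$ and all inputs, $\|y^{(l)}\|\ge c$. The maps $z^{(l-1)}\mapsto a^{(l-1)}\mapsto z^{(l)}$ are $C$-Lipschitz, so $J_l\le C^l$.*

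*Proof.* If $\|z\|=1$, then $\|\phi_l(z)\|\le1+2B$. So the last coordinate of $a^{(l-1)}$ is at least some $c_0(B)>0$. Apply (G1), minimizing over unit vectors $a$ with this property and maximizing over unit vectors $v$. Whp,
$$\min_a\|Ga\|\ge1-\sqrt{1-c_0^2}-o(1).$$
Whp the Euclidean operator norm of $G$ is at most $3\sqrt N$. All denominators are now bounded below, and the claims follow. $\square$

The central step is the following proposition, proved in section A.2.

**Proposition 1 (Trap).** *There is $r_0(B)>0$ such that, for any fixed $m\ge1$ and $n\ge0$, whp every input satisfies*
$$|a^{(m)}(x)-a_*^{(m)}|\le r_0\quad\Longrightarrow\quad|a^{(m+n)}(x)-a_*^{(m+n)}|\le\frac C{\sqrt{n+1}}.$$

We call $x$ *trapped at layer $m$* if the inequality on the left holds.

**Part (i).** Since $d_L\le2$, we may assume that $L$ exceeds a large constant. Fix $x$ and put $\rho_l=\langle a^{(l)}(x),a_*^{(l)}\rangle$.

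Given the earlier layers, $G^{(l)}a^{(l-1)}(x)$ and $G^{(l)}a_*^{(l-1)}$ are standard Gaussian vectors with correlation $\rho_{l-1}$. Let $\varepsilon=r_0^4/(8B)$. Bernstein's inequality and equation A.1 give
$$\mathbb P\big(|\rho_l-P_{l+1}(\rho_{l-1})|>\varepsilon\ \big|\ \text{earlier layers}\big)\le Ce^{-cN}.$$

If $x$ is not trapped at layer $l-1$, then $P_{l+1}(\rho_{l-1})\ge\rho_{l-1}+2\varepsilon$ by inequality 2.2. Correlations lie in $[-1,1]$, so every run of $\lceil2/\varepsilon\rceil+1$ steps from untrapped layers contains a deviation larger than $\varepsilon$. Multiplying conditional probabilities over disjoint runs gives, for large $N$,
$$\mathbb P(x\text{ is not trapped at any layer }m\le L/2)\le e^{-c_1NL}.\tag{A.2}$$

Define $\delta$ by $1+2/\delta=e^{c_1L/(4\alpha)}$. The input sphere has a deterministic $\delta$-net with at most $(1+2/\delta)^{N_0}\le e^{c_1NL/2}$ points. Whp all of them are trapped by layer $L/2$. By proposition 1 and lemma 1, their outputs lie within $C/\sqrt L$ of $z_*^{(L)}$. Hence $d_L\le C/\sqrt L+2\delta J_L$, which gives inequality 3.1.

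**Part (ii).** Choose $r$ so small that $d_m\le r$ traps every input at layer $m$. The bound on $d_{m+n}$ then follows from proposition 1.

For the gradients, let $\mathcal T_l$ be the set of vectors $\phi_{l+1}'(z^{(l)}(x))\odot\dot z^{(l)}/\sqrt N$. Here $x$ is any input, and $\dot z^{(l)}$ is the derivative along any tangent direction of root-mean-squared norm 1. Put
$$s_l=\operatorname{rad}\mathcal T_l,\qquad\omega_l=w(\mathcal T_l)/\sqrt N\le s_l.$$
Then $s_m\le BJ_m$ and $J_{l+1}\le Cs_l$.

Let $l=m+n$, and let $\varepsilon=C(n+1)^{-1/2}$ bound both $d_l$ and $d_{l+1}$. Each element of $\mathcal T_{l+1}$ has the form
$$\frac{D_x\Pi_xW^{(l+1)}v}{\sqrt N\,\|y^{(l+1)}(x)\|},\qquad v\in\mathcal T_l,$$
where $D_x=\operatorname{diag}\phi_{l+2}'(z^{(l+1)}(x))$ and $\Pi_x$ projects orthogonally to $z^{(l+1)}(x)$. Since $\|y_*^{(l+1)}\|\to1$, replacing $\Pi_x$ by $\Pi_*$ and $\|y^{(l+1)}(x)\|$ by 1 changes this vector by at most $C\varepsilon s_l$.

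Condition on the first $l$ layers and on $y_*^{(l+1)}$. Then $\Pi_*W^{(l+1)}v=\Pi_*\tilde G\tilde v$, where $\tilde G$ is a fresh Gaussian matrix and $\tilde v$ is the projection of $(v,0)$ orthogonally to $a_*^{(l)}$. This projection increases neither radius nor Gaussian width.

Every $D_x$ belongs to the set $\mathcal D$ of diagonal matrices with entries in $[-B,B]$ whose diagonal is within $B\varepsilon$ of that of $D_*$, in the norm $\|\cdot\|$. This set is determined by the conditioning. Write $\chi=\chi_{l+2}$. By Cauchy–Schwarz and the law of large numbers,
$$\mathbb E_g\max_{D\in\mathcal D}\|(D-D_*)g\|\le C\sqrt\varepsilon,\qquad\mathbb E_g\|D_*g\|\le\sqrt\chi+o(1).$$
Apply (G2) with $U=\{\Pi_*De:D\in\mathcal D,\ |e|\le1\}$, and then (G3). Whp,
$$s_{l+1}\le(\sqrt\chi+C\sqrt\varepsilon)s_l+B\omega_l.$$

In the width $\omega_{l+1}$, replacing $D_x$ by $D_*$ costs at most $C\sqrt\varepsilon s_l$. What remains is $N^{-1}\mathbb E_g\max_v\langle\tilde G^\top\Pi_*D_*g,\tilde v\rangle$. As a function of $\tilde G$, it has mean at most $(\sqrt\chi+o(1))\omega_l$ and Lipschitz constant at most $Bs_l/\sqrt N$. So whp,
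$$\omega_{l+1}\le\sqrt\chi\,\omega_l+C\sqrt\varepsilon\,s_l.$$

Put $Y_n=(n+1)^{-1/8}s_{m+n}+\omega_{m+n}$. Since $\chi\ge1/B$, the two recursions give
$$Y_{n+1}\le\sqrt\chi\,\big(1+C(n+1)^{-1/8}\big)Y_n.$$
Multiplying these inequalities proves part (ii). $\square$

**Theorem 2.** Substitute $J_L\le C^L$ into inequality 3.1. For small enough $\alpha$ the second term is at most $Ce^{-L}$, so $d_L\le C/\sqrt L$. In particular, $d_m\le r$ at a layer $m$ depending only on $B$. Part (ii), together with lemma 1 for the first $m$ layers, gives the upper bound on $J_L$.

For the lower bound, take a fixed pair with correlation $\rho$. Its squared difference quotient converges in probability to $(1-P_L\circ\dots\circ P_1(\rho))/(1-\rho)$. This tends to $\prod_l\chi_l$ as $\rho\to1$. $\square$

### A.2 A weighted Wills functional

Let $S$ be a compact set of unit vectors in $\mathbb R^{N+1}$ with a marked point $a_*\in S$. Its *radius* is $R=\max_{a\in S}|a-a_*|$. For $\mu>0$ and a fixed $\epsilon\in(0,1)$, define
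$$k_\mu(S)=\frac1N\log\mathbb E\max_{u\in S-a_*}\exp\Big(\mu\sqrt N\langle g,u\rangle-\frac{1-\epsilon}2\mu^2N|u|^2\Big).$$
At $\epsilon=0$ the expectation would be the Wills functional. The extra weight makes it control the radius.

**Property 1** (Bounding). *We have $\frac\epsilon2\mu^2R^2\le k_\mu(S)\le2\mu R+\frac12\mu^2R^2$.*

*Proof.* For the lower bound, keep one point at distance $R$. For the upper bound, replace the exponent by $\mu\sqrt NR|g|$ and use (G3). $\square$

**Property 2** (Rescaling). *For $\eta>0$, we have $k_\mu(S)\le k_{(1+\eta)\mu}(S)/(1+\epsilon\eta)$.*

*Proof.* Let $u$ range over $(1+\eta)\mu\sqrt N(S-a_*)$, and let $\varrho=(1+\epsilon\eta)/(1+\eta)$. Write $g=\varrho g_1+\sqrt{1-\varrho^2}g_2$, and move the expectation over $g_2$ inside the maximum. This gives
$$e^{Nk_{(1+\eta)\mu}}\ge\mathbb E\max_u\exp\Big(\varrho\langle g_1,u\rangle-\frac{\varrho^2-\epsilon}2|u|^2\Big).$$
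Raise both sides to the power $1/(1+\epsilon\eta)$ and apply Jensen's inequality. The linear coefficient becomes $1/(1+\eta)$. The quadratic coefficient satisfies
$$\frac{\varrho^2-\epsilon}{1+\epsilon\eta}\le\frac{1+\epsilon\eta}{(1+\eta)^2}-\frac\epsilon{1+\eta}=\frac{1-\epsilon}{(1+\eta)^2}.$$
So the resulting expectation is at least $e^{Nk_\mu}$. $\square$

**Property 3** (One layer). *There are $\mu,\epsilon,\theta_0$ and $C_1\geq1$, depending only on $B$, such that the following holds. Let $S$ have radius at most $\theta_0$, and let $S'=\Phi(GS)$ have marked point $\Phi(Ga_*)$. For each fixed $\eta\in(0,1]$, whp*
$$k_{(1+\eta)\mu}(S')\le k_\mu(S)+C_1\eta^2.$$
*The probability tends to 1 uniformly in $S$.*

*Proof.* Put $\xi=\epsilon\mu^2$, $M=\mu\sqrt N$ and $M'=(1+\eta)M$. We will choose $\mu$ large, then $\xi\le1$ small, and then $\theta_0$ so that $\mu\theta_0$ is small. The constants $c,C$ in this proof do not depend on these choices or on $\eta$.

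*Step 1: comparison.* Let $Z_*=Ga_*$. The map $\lambda=(\lambda_1,\lambda_2)$ of equation A.1 is $C$-Lipschitz for $\|\cdot\|$ on $\{\|v\|\ge\frac12\}$. Extend it to a $C$-Lipschitz map on $\mathbb R^N$. Define
$$\Omega=\{|\lambda(Z_*)-(1,1)|\le N^{-1/4}\},\qquad V=\{v:\|v-Z_*\|\le3\theta_0\}.$$
Whp $\Omega$ holds and $GS\subset V$.

For $a\in S$, put $\theta=|a-a_*|$, $\rho=1-\theta^2/2$ and $a^\perp=a-\rho a_*$. Let $Z$ be an independent standard Gaussian vector, and put $Z_\theta=\rho Z_*+\sqrt{1-\rho^2}Z$. With $\Delta(v)=\Phi(v)-\Phi(Z_*)$, define
$$F(v)=M'\langle g,\Delta(v)\rangle-\tfrac{1-\epsilon}2M'^2|\Delta(v)|^2.$$

Condition on $Z_*$ and $g$, and work on $\Omega$. We have $Ga=\rho Z_*+Ga^\perp$, and the second term is independent of $Z_*$. Apply (G1), minimizing over $(a,v)\in S\times V$ and maximizing over the sphere of radius $M$. It shows that
$$\max_{a,v}\big[F(v)-M|Ga-v|-\gamma M|a^\perp|-\tfrac12M^2|a^\perp|^2\big]$$
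is stochastically dominated by
$$\max_{a,v}\big[F(v)-M|Z_\theta-v|-M\langle h,a^\perp\rangle-\tfrac12M^2|a^\perp|^2\big].$$

Take exponential moments. In the first expression, set $v=Ga$ on the event $GS\subset V$, and average over $\gamma$ inside the maximum. In the second, add and subtract $\epsilon M^2\theta^2/2$, and maximize the part containing $h$ separately. That part has exponential moment at most $e^{Nk_\mu(S)}$, by Jensen's inequality in the direction $a_*$. We obtain
$$\mathbb E\big[\mathbf 1_{\Omega\cap\{GS\subset V\}}\,e^{Nk_{(1+\eta)\mu}(S')}\big]\le e^{Nk_\mu(S)}\,Q,\tag{A.3}$$
where
$$Q=\mathbb E\,\mathbf 1_\Omega\max_{\theta\le\theta_0,\ v\in V}\exp\big(F(v)-M|v-Z_\theta|-\tfrac12N\xi\theta^2\big).$$
The quantity $Q$ does not depend on $S$. By Markov's inequality, it suffices to prove $Q\le e^{CN\eta^2+o(N)}$.

*Step 2: separating the coordinates.* On $\Omega$, we have $F\le C\mu\theta_0\sqrt N|g|$ throughout $V$. The event $\{\|Z\|>2\text{ or }|g|>2\sqrt N\}$ has probability at most $e^{-cN}$. Since $\mu\theta_0$ is small, Cauchy–Schwarz shows that it contributes at most 1 to $Q$. Work on its complement, and put
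$$\tau=\mu\|v-Z_\theta\|\le C\mu\theta_0,\qquad\zeta=|\lambda(v)-(1,1)|\le C\theta_0.$$
Then
$$M|v-Z_\theta|=\frac{N\tau}2+\frac{\mu^2|v-Z_\theta|^2}{2\tau}.$$

Round $\theta,\tau,\lambda_1,\lambda_2$ in turn to multiples of $1/N$, rounding $\tau$ strictly upwards. Also replace $\Phi(Z_*)$ by $(\phi(Z_*)/\sqrt N,\beta)$. These changes cost $o(N)$ in the exponent, and there are only polynomially many rounded tuples.

Fix one tuple. Because $\lambda$ is Lipschitz, this tuple can occur only on the event
$$A=\{|\lambda(Z_\theta)-\lambda(Z_*)|\ge\zeta-C\tau/\mu-o(1)\}.$$
By (G3),
$$\mathbb P(A)\le\exp\big(-cN\theta_0^{-2}(\zeta-C\tau/\mu)_+^2+o(N)\big).\tag{A.4}$$

Keep the indicator of $A$ and drop all other restrictions. The maximum over $v$ and the expectation over $g$ now factorize. The bias coordinate contributes at most $e^{CN\zeta^2}$. Write $\psi(x)=\lambda_2\phi(\lambda_1x)$. Coordinate $i\le N$ contributes
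$$q_i=\mathbb E_{g_i}\max_{s\in\mathbb R}\exp\Big(g_iD(s)-\frac{1-\epsilon}2D(s)^2-\frac{s^2}{2\tau}\Big),$$
where
$$D(s)=(1+\eta)\mu\big[\psi(Z_{\theta,i}+s/\mu)-\phi(Z_{*,i})\big].$$
The $q_i$ are independent copies of one variable $q$. By Cauchy–Schwarz, the tuple contributes at most
$$\exp\big(-\tfrac N2(\tau+\xi\theta^2)+CN\zeta^2+o(N)\big)\ \mathbb P(A)^{1/2}\,(\mathbb Eq^2)^{N/2}.\tag{A.5}$$

*Step 3: one coordinate.* Put $D_0=D(0)$, $p=D'(0)$ and $\Gamma(s)=D(s)-D_0$. Shifting $g_i$ by $D_0$ gives $q=e^{\epsilon D_0^2/2}\,\mathbb E_He^{\Lambda}$, where $H\sim\mathcal N(\epsilon D_0,1)$ and
$$\Lambda=\max_s\Big[H\Gamma(s)-\frac{1-\epsilon}2\Gamma(s)^2-\frac{s^2}{2\tau}\Big].$$

Since $|D'|\le C$, we have $\Lambda\le C\tau H^2$, and the maximum is attained with $|s|\le C\tau|H|$. The function $D'$ is $C/\mu$-Lipschitz, so on this range
$$\Gamma(s)^2\le\big(p^2+C\tau|H|/\mu\big)s^2.$$
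Use this to bound $s^2$ from below, and maximize the resulting quadratic in $\Gamma$. We get
$$\Lambda\le\frac b2H^2+\frac{C\tau^2}\mu|H|^3,\qquad b=\frac{\tau p^2}{1+(1-\epsilon)\tau p^2}.$$
The two bounds on $\Lambda$ give
$$e^\Lambda\le e^{bH^2/2}+C\tau^2\mu^{-1}|H|^3e^{C\tau H^2}.$$
The first term has expectation $(1-b)^{-1/2}\exp\frac{b\epsilon^2D_0^2}{2(1-b)}$, and $(1-b)^{-1}\le1+\tau p^2+C\epsilon\tau^2$. As $\tau$ is small,
$$q^2\le(1+\tau p^2+C\epsilon\tau^2)\,e^{(1+C\tau)\epsilon D_0^2}+\frac{C\tau^2}\mu e^{2\epsilon D_0^2}.$$

We also have $|D_0|\le C\mu\big(|Z_{\theta,i}-Z_{*,i}|+\zeta(1+|Z_{\theta,i}|)\big)$. So $\epsilon D_0^2$ is sub-exponential at scale $C\sigma$, where $\sigma=\xi(\theta^2+\zeta^2)$ is small. Using $\epsilon\le1/\mu$, we obtain
$$\mathbb Eq^2\le1+\tau\,\mathbb Ep^2+\epsilon\,\mathbb ED_0^2+C(\tau^2/\mu+\tau\sigma+\sigma^2).\tag{A.6}$$

*Step 4: the two means.* The function $f=\psi-\phi$ satisfies $\|f\|_{\mathcal N}+\|f'\|_{\mathcal N}\le C\zeta$. Since $\chi\le1$,
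$$\mathbb Ep^2\le1+C(\eta+\zeta).$$

By inequality 2.2, $\mathbb E(\phi(Z_{\theta,i})-\phi(Z_{*,i}))^2\le\theta^2-\theta^4/(2B)$. By exchangeability, the cross term with $f$ is
$$2\,\mathbb E\,f(Z_{\theta,i})\big(\phi(Z_{\theta,i})-\phi(Z_{*,i})\big)=\mathbb E\big(f(Z_{\theta,i})-f(Z_{*,i})\big)\big(\phi(Z_{\theta,i})-\phi(Z_{*,i})\big).$$
The Hermite expansion bounds it by $\theta^2\|f'\|_{\mathcal N}\|\phi'\|_{\mathcal N}\le C\zeta\theta^2$. Hence
$$\epsilon\,\mathbb ED_0^2\le\xi\theta^2-\frac{\xi\theta^4}{2B}+C\xi\theta^2(\eta+\zeta)+C\zeta^2.$$

Substitute both means into inequality A.6 and apply Young's inequality to the products. For large $\mu$,
$$\mathbb Eq^2\le1+\tau+\Big(\xi\theta^2-\frac{\xi\theta^4}{2B}\Big)+\frac{\tau^2}6+C(\eta^2+\zeta^2+\xi^2\theta^4).$$
Choose $\xi$ with $C\xi\le1/(2B)$. This is where nonlinearity is needed. Since $\log(1+\tau+x)\le\tau-\tau^2/3+x$ for $x\ge0$ and small $\tau$,
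$$\log\mathbb Eq^2\le\tau+\xi\theta^2-\tau^2/6+C(\eta^2+\zeta^2).$$

Together with inequality A.4, this bounds the logarithm of A.5 by
$$\frac N2\Big[C\eta^2-\frac{\tau^2}6+C\zeta^2-\frac c{\theta_0^2}\Big(\zeta-\frac{C\tau}\mu\Big)_+^2\Big]+o(N).$$
Finally, $\zeta^2\le2(\zeta-C\tau/\mu)_+^2+C\tau^2/\mu^2$. For large $\mu$ and small $\theta_0$, the bracket is therefore at most $C\eta^2$. $\square$

*Proof of proposition 1.* Condition on the first $m$ layers. Let $S_0$ be the spherical cap of radius $r_0$ around $a_*^{(m)}$, and let $S_n$ be its image after $n$ more layers. Define $\kappa_n$ by
$$\kappa_0=\frac\epsilon2\mu^2\theta_0^2,\qquad\frac1{\kappa_{n+1}}=\frac1{\kappa_n}+\frac{\epsilon^2}{6C_1}.$$
By property 1, $k_\mu(S_0)\le\kappa_0$ if $r_0$ is small.

Suppose that $k_\mu(S_n)\le\kappa_n$. Then $S_n$ has radius at most $\theta_0$. Apply properties 2 and 3 with $\eta=\epsilon\kappa_n/(2C_1)$. Whp,
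$$k_\mu(S_{n+1})\le\kappa_n\frac{1+\epsilon\eta/2}{1+\epsilon\eta}\le\frac{\kappa_n}{1+\epsilon\eta/3}=\kappa_{n+1}.$$
Since $\kappa_n\le C/(n+1)$, property 1 completes the proof. $\square$

### A.3 Proof of theorem 3

Fix a small $t>0$, depending only on $u_0,p_0,q_0$, and set
$$K=\frac{u_0}{2t},\qquad Q=\frac{4q_0}t,\qquad\sigma=\frac{1-p_0^2}{Q^2},\qquad\eta=\beta_0=t^5.$$
These symbols are local to this section. A quantity is *negligible* if it is smaller than every power of $t$ as $t\to0$. Truncating a standard normal at $\pm K$ changes its mass and variance by negligible amounts.

Call $u\in[-u_0,u_0]^N$ *admissible* if at least $N/4$ of its coordinates are at most $-t/4$.

**Lemma 2 (Backward step).** *Let $0<\beta\le\beta_0$ and $\varepsilon\in(0,1)$. Let $u$ be admissible, and let $W\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$ be standard Gaussian. Whp, uniformly in $u$, there are $z\in\mathbb R^N$ and an admissible $u'$ such that*
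$$\phi(z)=u,\qquad\big|\|z\|^2-1\big|\le2\varepsilon,\qquad\Big\|\frac{Wu'}{\sqrt N}+\beta b-\eta z\Big\|\le2\varepsilon,$$
*and no coordinate of $z$ satisfies $1<|z_i|<4$.*

It is essential that $t$ does not depend on $\varepsilon$. We first deduce the theorem.

Choose any admissible $u^{(L)}$. For $l=L,\dots,1$, apply the lemma to $u^{(l)}$ and $(W^{(l)},b^{(l)})$, obtaining $\hat z^{(l)}$ and $u^{(l-1)}$. This is legitimate because $u^{(l)}$, chosen measurably, depends only on later layers.

Let $e$ be a unit vector orthogonal to the first $N-1$ rows of $W^{(1)}$. Then $|W^{(1)}e|$ is bounded in probability. Since $\|u^{(0)}\|<1$, there is an input $x=u^{(0)}+\lambda\sqrt Ne$ with $\|x\|=1$ and $0\le\lambda\le2$. It satisfies
$$\|y^{(1)}(x)-\eta\hat z^{(1)}\|\le2\varepsilon+o(1).$$

Now propagate the error forwards. Whp all weight matrices have operator norm at most $3\sqrt N$, so
$$\|z^{(l)}(x)-\hat z^{(l)}\|\le C\big(\|z^{(l-1)}(x)-\hat z^{(l-1)}\|+\varepsilon\big),\qquad l\geq2,$$
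with $C$ depending on $\phi$ and $t$. Choose $\varepsilon$, depending on $L$, so that all these errors are below $10^{-3}$.

Whp more than $0.042N$ coordinates of $z_*^{(l)}$ have modulus in $[2,3]$. On each of them, $z_*^{(l)}$ differs from $\hat z^{(l)}$ by at least 1. Therefore
$$d_l\ge\sqrt{0.042}-10^{-3}>1/5.$$

A folding function is not affine. So if $\chi\le1$, the rescaled network is regular for some $B$. Inequality 3.1 then gives $J_L\ge e^{cL}$ for large $L$. $\square$

*Proof of lemma 2.* We first solve a convex relaxation in which the two preimages of a coordinate are mixed. We then round the solution.

*Step 1: the choices.* For each $i$, take a preimage $p_i$ of $u_i$ with $|p_i|\le p_0$. Let $I$ be a set of $\lceil N/4\rceil$ indices with $u_i\le-t/4$. For $i\in I$, take a second preimage $q_i$ with $4\le|q_i|\le Q$.

We will draw the coordinates of $z$ independently. For $i\in I$, let $z_i=q_i$ with probability $\pi_i$. In all other cases let $z_i=p_i$. The common probability
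$$\pi^0=\frac{1-\|p\|^2}{N^{-1}\sum_{i\in I}(q_i^2-p_i^2)}\in\Big[\sigma,\frac4{15}\Big]$$
gives $\mathbb E\|z\|^2=1$. Let $\bar z^0$ be the corresponding mean, so that $\|\bar z^0\|\le1$.

Let $\mathcal C$ be the convex set of vectors $\Delta$ supported on $I$ with
$$|\Delta_i|\le\sigma,\qquad\Big|\frac1N\sum_{i\in I}\Delta_i(p_i+q_i)\Big|\le\varepsilon.$$
For $\Delta\in\mathcal C$, the probabilities $\pi_i=\pi^0+\Delta_i/(q_i-p_i)$ lie in $[2\sigma/3,1/2]$. They give
$$\mathbb Ez=\bar z^0+\Delta,\qquad\big|\mathbb E\|z\|^2-1\big|\le\varepsilon,\qquad s^2:=\mathbb E\|z-\mathbb Ez\|^2\in[3\sigma/4,2].\tag{A.7}$$

*Step 2: the relaxation is feasible.* We claim that whp there are $\bar u\in[-t/4,t/4]^N$ and $\Delta\in\mathcal C$ with
$$\frac{W\bar u}{\sqrt N}+\beta b=\eta(\bar z^0+\Delta).\tag{A.8}$$
Condition on $b$ and put $v=\eta\bar z^0-\beta b$. By the separation theorem, it suffices that
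$$\min_{|e|=1}\max_{\bar u,\Delta}\Big\langle e,\frac{W\bar u}{\sqrt N}-\eta\Delta-v\Big\rangle\ge0.$$
By (G1), it is enough to find whp a choice of $\bar u$ and $\Delta$, depending on independent Gaussian vectors $g,h$, for which
$$\frac{\langle h,\bar u\rangle}N>\big\|\,\|\bar u\|g-\eta\Delta-v\big\|.\tag{A.9}$$

Let $\bar h$ be $h$ clipped coordinatewise to $[-K,K]$, and let $\kappa^2=\mathbb E\bar h_1^2$. Take
$$\bar u=a\bar h,\qquad a=30\eta/\sigma,\qquad\Delta_i=\sigma\operatorname{sign}(g_i)\quad(i\in I).$$
This is allowed, because $aK=O(t^2)$ and $\Delta\in\mathcal C$ whp.

The left side of A.9 is at least $a\kappa^2-o(1)$. Whp $\|\eta\Delta+v\|\le3\eta$, so the square of the right side is at most
$$a^2\kappa^2-\tfrac12\sqrt{2/\pi}\;a\kappa\eta\sigma+9\eta^2+o(1)\le a^2\kappa^2-\eta^2.$$
Thus A.9 holds if $900(1-\kappa^2)<\sigma^2$. This is true for small $t$, since $1-\kappa^2$ is negligible.

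*Step 3: most of $W$ remains unexposed.* Run projected gradient descent on the squared residual of equation A.8, over $[-t/4,t/4]^N\times\mathcal C$. On the event that $W$ has operator norm at most $3\sqrt N$, the standard rate for smooth convex minimization bounds the squared residual after $j$ steps by $O(1/j)$, uniformly in $N$. So a number of steps depending only on $\varepsilon$ gives $\bar u,\Delta$ with residual at most $\varepsilon$, whp.

The algorithm sees $W$ only through boundedly many products of $W$ and $W^\top$ with adaptively chosen vectors. Condition on $b$ and on these products. Each product is a linear observation of $W$, so
$$W=W_0+\Pi\tilde W\Pi'$$
(Bolthausen, 2014; Bayati & Montanari, 2011). Here $\Pi,\Pi'$ project orthogonally to the left and right query vectors. The matrix $W_0=W-\Pi W\Pi'$ is known and has bounded rank, and $\tilde W$ is an independent standard Gaussian matrix.

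Let $\mathcal F$ be the span of the query vectors and the rows of $W_0$. Its dimension is bounded independently of $N$.

*Step 4: rounding.* Draw $z$ using the $\Delta$ just found, and put $Y=z-\mathbb Ez$. Independently, let $X$ have independent standard normal coordinates conditioned to lie in $[-K,K]$. Let $\mathcal G$ be the event that:

- $\|X\|^2$, $\|Y\|^2$ and $\|z\|^2$ are within $N^{-1/4}$ of their means;
- the projections of $X$ and $Y$ onto $\mathcal F$ have Euclidean norm at most $N^{1/4}$;
- at least $N/4$ coordinates of $X$ are at most $-1/2$.

By Chebyshev's inequality, $\mathbb P(\mathcal G)\to1$. The event is the intersection of a condition on $X$ and a condition on $Y$. On $\mathcal G$, the vector $u'=\bar u+tX$ is admissible.

Define
$$\delta=\frac{\eta^2s^2}{t^2\operatorname{Var}X_1},\qquad\hat X=\frac X{|X|},\qquad y=\sqrt{\delta N}\,\frac Y{|Y|}.$$
By A.7, $\delta$ lies between constant multiples of $t^{10}$ and $t^8$. We will show that, whp over $\tilde W$,
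$$\mathcal R(\tilde W):=\inf_{(X,Y)\in\mathcal G}\|\tilde W\hat X-y\|\le\varepsilon.\tag{A.10}$$

This suffices. Multiplying by $t\|X\|$ gives a pair with $\|t\tilde WX/\sqrt N-\eta Y\|\le\varepsilon/2$. The projection conditions let us replace $\tilde W$ by $W$ at a cost of $o(1)$. Adding the approximate solution of A.8 then proves the lemma.

*Step 5: the second moment.* Let $\mathcal K_\tau(\cdot,y)$ be the density of $\mathcal N(\tau y,(1-\tau^2)I)$ relative to $\mathcal N(0,I)$. This is the Mehler kernel. Take $\tau=1-1/N$ and define
$$\mathcal Z=\mathbb E_{X,Y}\big[\mathbf 1_{\mathcal G}\,\mathcal K_\tau(\tilde W\hat X,y)\big].$$
Then $\mathbb E\mathcal Z=\mathbb P(\mathcal G)\to1$.

For an independent copy $(X',Y')$, let $\rho_X$ be the cosine between $X$ and $X'$, and define $\rho_Y$ likewise. Put $\rho=\tau^2\rho_X$. The Hermite expansion of the Mehler kernel gives
$$\mathbb E\mathcal Z^2=\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,\mathcal K_\rho(y,y')\big],\qquad\mathcal K_\rho(y,y')=(1-\rho^2)^{-N/2}\exp\Big(\delta N\,\frac{\rho\rho_Y-\rho^2}{1-\rho^2}\Big).$$

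We need tail bounds for both cosines. In each bound we intersect with the corresponding conditions in $\mathcal G$ and $\mathcal G'$. Each $Y_i$ has range at most $2Q$, and $|Y|^2\ge N\sigma/2$. Hoeffding's inequality therefore gives
$$\mathbb P(|\rho_Y|>x)\le2e^{-c_2Nx^2},\qquad c_2=\frac\sigma{4Q^2}\asymp t^4.\tag{A.11}$$
For $X$, we claim that
$$\mathbb P(|\rho_X|>x)\le2(1-x^2)^{(1-\delta/4)N/2},\qquad0\le x<1.\tag{A.12}$$

A truncated normal satisfies $\mathbb Ee^{\lambda X_1}\le e^{\lambda^2/2}$, since shifting a symmetric interval lowers its Gaussian measure. Also $\|X\|^2\ge1-\delta/8$ on $\mathcal G$. So the probability in A.12 is at most $2e^{-(1-\delta/8)Nx^2/2}$. This proves the claim for $x^2\le\delta/8$.

For larger $x$, note that $\hat X$ has density at most $e^{\iota N}$ relative to the uniform measure on the sphere, with $\iota$ negligible. The probability is then at most $2e^{\iota N}(1-x^2)^{(N-1)/2}$. Since $\iota<\delta^2/100$, this proves A.12 for large $N$.

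Now split the second moment. The inequalities $2\rho\rho_Y\le\rho^2+\rho_Y^2$ and $1-x\le-\log x$ give
$$\frac{\rho\rho_Y-\rho^2}{1-\rho^2}\le\frac12\log\frac{1-\rho^2}{1-\rho_Y^2}.$$
Hence, when $|\rho_Y|\le1/2$,
$$\mathcal K_\rho(y,y')\le(1-\rho_X^2)^{-(1-\delta)N/2}\,e^{\delta N\rho_Y^2}.$$
The two factors are independent. By A.11, A.12 and $\delta\le c_2/4$, their restricted expectations are bounded independently of $N$.

When $|\rho_Y|>1/2$, use instead $\mathcal K_\rho(y,y')\le(1-\rho^2)^{-N/2}e^{\delta N/2}$. Comparison with the uniform measure gives
$$\mathbb E(1-\rho^2)^{-N/2}\le e^{\iota N}\,O(\sqrt N)\int_{-1}^1\frac{(1-x^2)^{(N-3)/2}}{(1-\tau^4x^2)^{N/2}}\,dx=e^{\iota N}O(N^2).$$
By A.11, this case contributes $O(N^2)\,e^{N(\iota+\delta/2-c_2/4)}$, which tends to zero. Altogether $\mathbb E\mathcal Z^2=O(1)$.

By the Paley–Zygmund inequality, $\mathcal Z\ge1/3$ with probability bounded away from zero. On the other hand, the part of $\mathcal Z$ coming from pairs with $\|\tilde W\hat X-y\|>\varepsilon/2$ has expectation $o(1)$. This is because weighting by $\mathcal K_\tau$ gives $\tilde W\hat X$ the law $\mathcal N(\tau y,(1-\tau^2)I)$.

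Therefore $\mathcal R\le\varepsilon/2$ with probability bounded away from zero. The function $\mathcal R$ is $N^{-1/2}$-Lipschitz in $\tilde W$, so (G3) improves this to A.10. $\square$

## B Gaussian norms of folding activations

**Sine.** Let $\phi(z)=\sin(z/2+h)$ with $0\le h\le1/4$. For $|u|\le0.1$, two preimages of $u$ are
$$p=2(\arcsin u-h),\qquad q=2(\pi-\arcsin u-h).$$
They satisfy $|p|\le0.71$ and $5\le q\le7$. So $\phi$ folds, with constants independent of $h$. Moreover,
$$\|\phi\|_{\mathcal N}^2=\frac{1-e^{-1/2}\cos2h}2,\qquad\|\phi'\|_{\mathcal N}^2=\frac{1+e^{-1/2}\cos2h}8.$$
The ratio $\|\phi'\|_{\mathcal N}^2/\|\phi\|_{\mathcal N}^2$ is below $0.82$ at $h=1/4$ and above $1.02$ at $h=0$. By continuity, for every sufficiently small $\beta$ some $h$ gives $\chi=1$.

**GELU and SiLU.** The function $\phi(z)=(z+h)F(\gamma(z+h))$ has a bounded Lipschitz derivative and a simple zero at $-h\in(-1,0)$. It is negative for $z<-h$, and tends to zero at least exponentially as $z\to-\infty$. By the intermediate value theorem, it folds.

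As $\gamma\to\infty$, it converges uniformly to $(z+h)_+$, and its derivative converges boundedly almost everywhere. Hence
$$\frac{\|\phi'\|_{\mathcal N}^2}{\|\phi\|_{\mathcal N}^2}\longrightarrow\frac{\mathbb P(Z\le h)}{(1+h^2)\,\mathbb P(Z\le h)+he^{-h^2/2}/\sqrt{2\pi}}<\frac1{1+h^2}.$$
So for large $\gamma$ the network is ordered, whatever the bias.
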